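\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Median}{Median}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Tight Variational Bounds via a Single Level of Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational lower bounds on a partition function $Z$ can be very loose. Hsu, Achim and Ermon showed that a suitable number of random parity constraints makes them accurate, after rescaling, to within a factor $O(n)$ for every model on $n$ binary variables. Their proof rests on the approximation theorem for the WISH algorithm, which estimates $n+1$ quantiles of the weights and reconstructs $Z$ from them. We give a short, self-contained proof that needs neither step. A comparison with the harmonic series fixes the number of constraints in advance, and it then suffices that the constraints leave one point of one fixed set. We recover the whole theorem with its original constants, using a number of trials that does not depend on $n$.
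\end{abstract}

\section{Introduction}
Evaluating the likelihood of an undirected graphical model requires its partition function $Z$, a sum of exponentially many weights. Variational inference replaces this sum by an optimization over a tractable family of distributions~\cite{wj}. The result is always a lower bound, but a poor one if the family contains nothing close to the model.

Random hashing offers another route from counting to optimization~\cite{stockmeyer,vv}. For weighted sums, the WISH algorithm of Ermon, Gomes, Sabharwal and Selman~\cite{wish} finds the heaviest configuration satisfying $i$ random parity constraints, at each \emph{level} $i=0,\dots,n$. These optima estimate the weights of ranks $1,2,4,\dots,2^n$, which determine $Z$ up to a constant factor. Refinements for larger alphabets~\cite{mmp} and fewer queries~\cite{ada} also work by estimating geometrically spaced quantiles. Hsu, Achim and Ermon~\cite{hae} joined the two approaches. Their main theorem says that at some level the rescaled variational bound is within a factor $O(n)$ of $Z$, for any family containing the point masses. Grover and Ermon~\cite{ge} carried the method over to latent variable models. The proof in~\cite{hae} invokes the WISH theorem and then keeps only the largest of the $n+1$ terms in its estimate. We know of no simpler proof in the literature.

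We show that the theorem is easier than the result from which it was derived. Since the harmonic series up to $2^n$ sums to at most $n+1$, for some $k$ there are $k$ configurations of weight at least $Z/((n+1)k)$ each. About $\log_2(k/16)$ parity constraints are unlikely to exclude all of them, and the point mass on any survivor already gives the required lower bound. No quantile is estimated, and no second level is considered.

The individual tools are classical. The harmonic comparison is the argument by which a single price collects a logarithmic fraction of the buyers' total value; see Guruswami et al.~\cite{pricing}. The use of Chebyshev's inequality to show that a heavy configuration survives is one step of the WISH analysis (\cite[Lemma~1]{wish}, also \cite[Lemma~2]{mmp}). The variational inequalities and the Markov upper bound are as in~\cite{hae}, and amplification by medians is standard~\cite{jvv}. Our contribution is the observation that the harmonic comparison makes the rest of the WISH analysis unnecessary. We assume only Markov's and Chebyshev's inequalities and the non-negativity of the KL divergence.

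\section{Preliminaries}
Fix $n\ge1$. Each $x\in\{0,1\}^n$ has weight $w(x)=\exp(\theta\cdot\phi(x))$, and we write $w(C)=\sum_{x\in C}w(x)$. The partition function is $Z=w(\{0,1\}^n)$ and the model is $p=w/Z$. Logarithms are natural unless a base is shown.

\subsection{Variational Inference and I-projections}
Let $\mathcal{Q}$ be a family of distributions on $\{0,1\}^n$ containing the set $\mathcal{D}$ of all point masses. For $C\subseteq\{0,1\}^n$, the best variational bound for the model restricted to $C$ is
\[
\gamma(C)=\sup_{q\in\mathcal{Q},\ q(C)=1}e^{F(q)},
\qquad
F(q)=\theta\cdot\sum_{x\in C}q(x)\phi(x)-\sum_{x\in C}q(x)\log q(x),
\]
with $\gamma(\emptyset)=0$.\footnote{The condition $q(C)=1$ is implicit in the display that defines $\gamma$ in~\cite{hae}. It is used in the proof there, through the KL divergence to the restricted model, and it cannot be dropped. Otherwise a point mass outside $C$ would score $e^0=1$, and for $n=i=1$ and $w\equiv1/4$ the expectation in Theorem~\ref{main} would be at least $3/2>Z$.}
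For $q$ supported on $C$ we have $F(q)=\log w(C)-D_{KL}(q\,\|\,p(\cdot\mid C))$, so a maximizer is an I-projection of the restricted model. The divergence is non-negative, and the point mass at $x\in C$ has $F=\log w(x)$. Hence
\begin{equation}
\label{sandwich}
w(x)\le\gamma(C)\le w(C)\qquad\text{for all }x\in C.
\end{equation}
We use nothing else about $\gamma$. In particular, the family may depend on the constraints that define $C$, as the mean field family in~\cite{hae} does, provided it contains the point masses on $C$.

\subsection{Random Projections}
A random projection at level $i$ restricts the model to $C=\{x: Ax=b \bmod 2\}$, where the entries of $A\in\{0,1\}^{i\times n}$ and $b\in\{0,1\}^i$ are independent fair bits. At level $0$, $C$ is the whole cube. For $x\ne y$,
\begin{equation}
\label{pairwise}
\P[x\in C]=2^{-i},\qquad \P[x,y\in C]=\P[A(x-y)=0]\cdot2^{-i}=4^{-i},
\end{equation}
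because $A(x-y)$ is uniform, and $b$ is uniform and independent of $A$. So the events $\{x\in C\}$ are pairwise independent. From (\ref{sandwich}) and (\ref{pairwise}) we also get
\begin{equation}
\label{mean}
\E[2^i\gamma(C)]\le2^i\,\E[w(C)]=Z.
\end{equation}

\section{Tight Variational Bounds from a Single Level}
The following statement contains Theorem~1 of~\cite{hae}.

\begin{theorem}
\label{main}
Let $\mathcal{Q}\supseteq\mathcal{D}$. For $0\le i\le n$ and $1\le t\le T$, let $C^{i,t}$ be independent random projections at level $i$, and put $\gamma^{i,t}=\gamma(C^{i,t})$. For every $i$ and every $T\ge1$,
\begin{equation}
\label{expectation}
\E\left[\frac1T\sum_{t=1}^T2^i\gamma^{i,t}\right]=\E[2^i\gamma^{i,1}]\le Z.
\end{equation}
Moreover, there is a level $m\in\{0,\dots,n\}$, depending only on $p$, such that for every $T\ge1$, with probability at least $1-e^{-T/15}$, both
\begin{gather}
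\label{average}
\frac1T\sum_{t=1}^T2^m\gamma^{m,t}\ge\frac{Z}{64(n+1)},\\
\label{median}
\frac{Z}{32(n+1)}\le2^m\Median(\gamma^{m,1},\dots,\gamma^{m,T})\le4Z.
\end{gather}
In particular, both hold with probability at least $1-2\delta$ whenever $\delta>0$, $0<\alpha\le0.0042$ and $T\ge\frac1\alpha\log(n/\delta)$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{proofs}.
\end{proof}

Working at one level has two side benefits. The level is fixed before the constraints are drawn, whereas the largest term of the WISH estimate depends on the draw. There is also no union bound over levels, so $15\log(1/\delta)$ trials give confidence $1-\delta$ in every dimension. Theorem~\ref{main} follows by a majority vote from a statement about one trial, which takes the place of the WISH theorem.

\begin{theorem}
\label{single}
There is a level $m\in\{0,\dots,n\}$, depending only on $p$, at which a random projection $C$ satisfies
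\begin{equation}
\label{good}
\frac{Z}{32(n+1)}\le2^m\gamma(C)\le4Z
\end{equation}
with probability at least $11/16$.
\end{theorem}

Appendix~\ref{proofs} begins with the proof. The idea is that the sorted weights cannot all lie below the curve $k\mapsto Z/((n+1)k)$, for then they would add up to less than $Z$. A rank at which they reach the curve tells us how many constraints to impose.

\section{Algorithm: Maximizing over Levels}
The level $m$ is not known in practice, so the algorithm of~\cite{hae} returns
\[
\widehat Z=\max_{0\le i\le n}2^i\Median(\gamma^{i,1},\dots,\gamma^{i,T})
\]
when its variational problems are solved exactly. The same argument covers this output. Theorem~\ref{main} does not depend on this section.

\begin{proposition}
With probability at least $1-(n+1)e^{-T/15}$, we have $\frac{Z}{32(n+1)}\le\widehat Z\le4Z$.
\end{proposition}
\begin{proof}
At level $m$, apply (\ref{median}). At any other level $i$, Markov's inequality and (\ref{mean}) give $\P[2^i\gamma^{i,t}>4Z]\le1/4$. By the majority bound (\ref{majority}) below, the rescaled median exceeds $4Z$ with probability at most $e^{-T/15}$. Add the $n+1$ failure probabilities.
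\end{proof}

\section{Conclusions}
The guarantee of Hsu, Achim and Ermon follows from the existence of one set of heavy configurations and the survival of one of its members. This removes the dyadic approximation of $Z$, the two-sided quantile estimates, the comparison of shifted quantile sums and the union bound over levels. A single majority event gives the bound on the mean and both bounds on the median. As in the original theorem, the lower bounds concern optimal variational solutions, which may be hard to compute.

\appendix
\section{Appendix: Proofs}
\label{proofs}

\begin{proof}[Proof of Theorem~\ref{single}]
List the configurations as $x_1,\dots,x_{2^n}$ in order of non-increasing weight. Since $\sum_k w(x_k)=Z$ and $\sum_{k\le2^n}1/k\le1+n\log2\le n+1$, some $k$ satisfies
\[
w(x_k)\ge\frac{Z}{(n+1)k}.
\]
Take the least such $k$ and put $m=\lfloor\log_2(1+k/16)\rfloor$. Then $0\le m\le n$ and $k/32<2^m\le1+k/16$.

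Let $N$ count the points among $x_1,\dots,x_k$ that lie in $C$. By (\ref{pairwise}) and Chebyshev's inequality,
\[
\P[N=0]\le\frac{\Var N}{(\E N)^2}=\frac{k2^{-m}(1-2^{-m})}{(k2^{-m})^2}=\frac{2^m-1}{k}\le\frac1{16}.
\]
If $N>0$, then (\ref{sandwich}) gives $2^m\gamma(C)\ge\frac{k}{32}\,w(x_k)\ge\frac{Z}{32(n+1)}$. By (\ref{mean}) and Markov's inequality, $\P[2^m\gamma(C)>4Z]\le\frac14$. So (\ref{good}) fails with probability at most $\frac1{16}+\frac14=\frac5{16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The trials at each level are identically distributed, so (\ref{expectation}) follows from (\ref{mean}).

Take $m$ from Theorem~\ref{single}. The $T$ trials at level $m$ violate (\ref{good}) independently, each with the same probability $\beta\le5/16$. There are $2^T$ patterns of successes and failures. Since $\beta<1-\beta$, a pattern with at least $T/2$ failures has probability at most $(\beta(1-\beta))^{T/2}$. Hence
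\begin{equation}
\label{majority}
\P[\text{at least }T/2\text{ trials fail}]\le\bigl(4\beta(1-\beta)\bigr)^{T/2}\le\left(1-\tfrac{9}{64}\right)^{T/2}\le e^{-T/15}.
\end{equation}
Outside this event, more than half of the non-negative numbers $2^m\gamma^{m,t}$ lie in the interval $\bigl[\frac{Z}{32(n+1)},4Z\bigr]$. Their median then lies in the interval, which is (\ref{median}), and their mean is at least half of its left endpoint, which is (\ref{average}). Finally, if $0<\alpha\le0.0042$ and $T\ge\frac1\alpha\log(n/\delta)$, then $e^{-T/15}\le e^{-\alpha T}\le\delta/n\le2\delta$.
\end{proof}

\end{document}
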